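\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathcal{R}}
\newcommand{\ud}{u^\dagger}
\newcommand{\uhat}{\widehat{u}}
\newcommand{\ureg}{u_{\alpha_\delta}^\delta}

\title{A componentwise proof of convergence rates for sparse regularization with oversmoothing penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we give a short proof of the convergence rates theorem of Plato and Hofmann for variational regularization in sequence spaces with a possibly oversmoothing $\ell_p$ penalty, $p\ge 0$. The known proof decomposes the error by means of an auxiliary element and then applies an interpolation inequality. We replace both steps by one inequality for two real numbers, which is summed over the components of the regularized and the exact solution. The argument is self-contained, treats all admissible indices at once, and gives explicit constants for every noise level.
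\end{abstract}

\section{Introduction}
\label{sec:intro}

This note is concerned with the main result of Plato and Hofmann \cite{PH25} on linear ill-posed problems in spaces of real sequences $u=(u_k)_{k\ge1}$. We first fix the notation. With the convention $0^0:=0$, which is in force throughout, let
\[
\R_s(u):=\sum_{k=1}^\infty |u_k|^s,\qquad
\ell_s:=\{u \mid \R_s(u)<\infty\}\qquad (0\le s<\infty).
\]
Thus $\R_s(u)=\|u\|_s^s$ for $s>0$, while $\R_0(u)$ counts the non-zero entries of $u$. The spaces $\ell_s$ increase with $s$. Four indices
\begin{equation}
\label{eq:indices}
0\le p\le q\le r<a<\infty,\qquad r\ge 1,
\end{equation}
are fixed, and they play the following roles:
\begin{itemize}
\item $\R_p$ is the penalty functional,
\item $\ell_q$ contains the exact solution $\ud$,
\item $\ell_r$ is the space in which the error is measured,
\item $\ell_a$ is the space in which the problem is stable.
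\end{itemize}

The equation to be solved is
\begin{equation}
\label{eq:opeq}
Au=v,
\end{equation}
where $A:\ell_r\to V$ is a linear operator into a real Banach space $V$ such that
\begin{equation}
\label{eq:twosided}
d_1\|u\|_a\le\|Au\|_V\le d_2\|u\|_a\qquad(u\in\ell_r)
\end{equation}
with constants $0<d_1\le d_2<\infty$. Instead of $v$, one knows data $v^\delta\in V$ with
\begin{equation}
\label{eq:noise}
\|v^\delta-v\|_V\le\delta,\qquad\delta>0.
\end{equation}
For a fixed exponent $\sigma>0$ and for $\alpha>0$, we write $u_\alpha^\delta$ for any minimizer of the Tikhonov functional
\begin{equation}
\label{eq:tik}
T_\alpha^\delta(u):=\|Au-v^\delta\|_V^\sigma+\alpha\,\R_p(u)\qquad(u\in\ell_p).
\end{equation}

For $p<q$ it may happen that $\R_p(\ud)=\infty$, and the penalty is then called \emph{oversmoothing}. The study of this situation goes back to Natterer \cite{Na84}. Since $\ud$ cannot be inserted into the Tikhonov functional, variational proofs insert an auxiliary element $\uhat$ close to $\ud$, cf.\ \cite{HM18} for Hilbert scales. In sequence spaces, $\uhat$ can be generated by hard thresholding, as is done in \cite{MH21} and \cite{PH25}. Apart from \cite{PH25}, the closest result known to us is the abstract theorem of Miller and Hohage \cite[Theorem 2.4]{MH22}, which rests on real interpolation theory. Once the relevant interpolation spaces are identified, it yields the rates below for $\sigma=2$, $p>0$ and $q<r$.

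The proofs in \cite{MH22} and \cite{PH25} use the auxiliary element twice. It first provides a bound for the minimum of the Tikhonov functional. It then serves to split the error into $u_\alpha^\delta-\uhat$ and $\uhat-\ud$, because the interpolation inequality between $\ell_p$ and $\ell_a$ says nothing about an error that lies outside $\ell_p$. We keep the first use and show that the second, together with the interpolation inequality, is unnecessary. The reason is that the exponent may be chosen separately for each component of the error.

\subsection{Outline}
Section~\ref{sec:apriori} states the theorem and contains its complete proof, which quotes no result from the literature. Section~\ref{sec:conclusions} compares this proof with the original one.

\section{A priori parameter choice}
\label{sec:apriori}

The exponents and the parameter choice of \cite{PH25} are
\begin{equation}
\label{eq:gamma}
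\gamma_1=\frac{a}{r}\cdot\frac{r-q}{a-q},\qquad
\gamma_2=\frac{a(q-p)}{a-q},\qquad
\alpha_\delta=\delta^{\sigma+\gamma_2}.
\end{equation}
The following statement is \cite[Theorem 8]{PH25}, with explicit bounds in place of the orders $\mathcal{O}(\delta^{\gamma_1})$ and $\mathcal{O}(\delta^{-\gamma_2})$ as $\delta\to0$.

\begin{theorem}
\label{th:main}
Assume \eqref{eq:indices}, \eqref{eq:twosided} and \eqref{eq:noise}, and let $\ud\in\ell_q$ solve \eqref{eq:opeq}. Then, for each $\delta>0$, every minimizer $\ureg$ of \eqref{eq:tik} with $\alpha=\alpha_\delta$ satisfies
\begin{equation}
\label{eq:main}
\|\ureg-\ud\|_r\le (c_2^a+2^pc_1+2^q\varrho)^{1/r}\,\delta^{\gamma_1},
\qquad
\R_p(\ureg)\le c_1\,\delta^{-\gamma_2},
\end{equation}
where $\varrho=\R_q(\ud)$, $\;c_1=(1+d_2\varrho^{1/a})^\sigma+\varrho$, and $c_2=(1+c_1^{1/\sigma})/d_1$.
\end{theorem}

\subsection{A componentwise estimate}

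For $\beta>0$ and $t,s,m\ge0$, we have
\begin{equation}
\label{eq:powers}
t^s\le\beta^{s-m}\,t^m
\qquad\text{if}\quad t\le\beta,\ m\le s,\quad\text{or if}\quad t\ge\beta,\ m\ge s.
\end{equation}
Indeed, both sides vanish for $t=0$, and otherwise \eqref{eq:powers} reads $(t/\beta)^{s-m}\le1$.

\begin{proposition}
\label{th:basic}
For $u\in\ell_p$, $w\in\ell_q$ and $\beta>0$, we have
\begin{equation}
\label{eq:basic}
\|u-w\|_r^r\le
\beta^{r-a}\|u-w\|_a^a+2^p\beta^{r-p}\,\R_p(u)+2^q\beta^{r-q}\,\R_q(w).
\end{equation}
\end{proposition}

\begin{proof}
The number $t=|u_k-w_k|$ is at most $2\max\{|u_k|,|w_k|\}$. Hence at least one of the following three cases occurs, and \eqref{eq:powers} with $s=r$ and $m=a,p,q$, respectively, gives
\[
t^r\le
\begin{cases}
\beta^{r-a}\,t^a & \text{if } t\ge\beta,\\
\beta^{r-p}\,(2|u_k|)^p & \text{if } t<\beta \text{ and } t\le2|u_k|,\\
\beta^{r-q}\,(2|w_k|)^q & \text{if } t<\beta \text{ and } t\le2|w_k|.
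\end{cases}
\]
So $t^r$ is bounded by the sum of these three expressions. Now sum over $k$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

Write $u=\ureg$ and put $\beta=\delta^{a/(a-q)}$. By \eqref{eq:gamma},
\begin{equation}
\label{eq:beta}
\beta^{a-q}=\delta^a,\qquad
\beta^{r-q}=\delta^{r\gamma_1},\qquad
\beta^{p-q}=\delta^{-\gamma_2}=\delta^\sigma/\alpha_\delta.
\end{equation}
Let $\uhat_k=\ud_k$ if $|\ud_k|\ge\beta$, and $\uhat_k=0$ otherwise. We apply \eqref{eq:powers} with $m=q$ to the deleted entries of $\ud$ (with $s=a$) and to the retained ones (with $s=p$):
\begin{equation}
\label{eq:uhat}
\|\uhat-\ud\|_a^a\le\varrho\,\beta^{a-q}=\varrho\,\delta^a,\qquad
\R_p(\uhat)\le\varrho\,\beta^{p-q}=\varrho\,\delta^\sigma/\alpha_\delta.
\end{equation}
Minimality of $u$, the upper bound in \eqref{eq:twosided}, and \eqref{eq:noise} now yield
\[
\|Au-v^\delta\|_V^\sigma+\alpha_\delta\R_p(u)
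\le T_{\alpha_\delta}^\delta(\uhat)
\le(d_2\varrho^{1/a}\delta+\delta)^\sigma+\varrho\,\delta^\sigma
=c_1\delta^\sigma .
\]
Each term on the left is thus at most $c_1\delta^\sigma$. Since $d_1\|u-\ud\|_a\le\|Au-v^\delta\|_V+\delta$, it follows that
\begin{equation}
\label{eq:two}
\R_p(u)\le c_1\,\beta^{p-q},\qquad
\|u-\ud\|_a^a\le (c_2\delta)^a=c_2^a\,\beta^{a-q}.
\end{equation}
When \eqref{eq:two} is inserted into \eqref{eq:basic} with $w=\ud$, all three terms carry the same power of $\beta$:
\begin{equation}
\label{eq:final}
\|u-\ud\|_r^r\le(c_2^a+2^pc_1+2^q\varrho)\,\beta^{r-q}.
\end{equation}
In view of \eqref{eq:beta}, estimate \eqref{eq:final} and the first estimate in \eqref{eq:two} are the two assertions in \eqref{eq:main}. \qed

\begin{remark}[Origin of the ingredients]
The element $\uhat$, its threshold level, the bounds \eqref{eq:uhat} and the comparison leading to \eqref{eq:two} are those of \cite[Sections 4.1 and 4.2]{PH25}, specialized to $\alpha=\alpha_\delta$; cf.\ also \cite{MH21}. The devices behind Proposition~\ref{th:basic} are classical. Separating large from small entries is customary in nonlinear approximation \cite{DeV98} and in sparse regression \cite{RWY11}, and the bound $|x-y|\le2\max\{|x|,|y|\}$ is the usual way to estimate distribution functions of sums, cf.\ e.g.\ \cite[Section 6.4]{Fo99}. Our contribution is to combine them into the three-term estimate \eqref{eq:basic} and to apply it directly to the regularization error.
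\end{remark}

\begin{remark}[Variants]
\label{rem:variants}
The proof also covers the following situations.
\begin{enumerate}
\item \emph{Approximate minimizers.} Theorem~\ref{th:main} holds for every $u\in\ell_p$ with $T_{\alpha_\delta}^\delta(u)\le\inf T_{\alpha_\delta}^\delta+\delta^\sigma$, provided that $c_1$ is replaced by $c_1+1$ everywhere. Such elements trivially exist. For the existence of exact minimizers, which is not part of the theorem, see \cite[Section 3]{PH25}.

\item \emph{Nonlinear operators.} The operator enters only through $A(\ud)=v$ and
\[
d_1\|u-\ud\|_a\le\|A(u)-A(\ud)\|_V\le d_2\|u-\ud\|_a\qquad(u\in\ell_p).
\]
The theorem therefore holds for any map $A:\ell_r\to V$ with these properties.

\item \emph{Discrepancy principle.} Fix $1<b_1\le b_2$, and suppose that for some $\alpha>0$ a minimizer $u=u_\alpha^\delta$ satisfies $b_1\delta\le\|Au-v^\delta\|_V\le b_2\delta$. Take $\beta=(\varepsilon\delta)^{a/(a-q)}$ in the definition of $\uhat$, with a fixed $\varepsilon>0$ such that $1+\varepsilon d_2\varrho^{1/a}\le b_1$. Then $\|A\uhat-v^\delta\|_V\le b_1\delta$. As in \cite{MH22}, minimality gives $\R_p(u)\le\R_p(\uhat)\le\varrho\beta^{p-q}$. Moreover, $\|u-\ud\|_a\le(1+b_2)\delta/d_1$. Hence \eqref{eq:two}, and with it \eqref{eq:main}, holds for $u$ with other constants that are independent of $\delta$.
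\end{enumerate}
\end{remark}

\section{Conclusions and outlook}
\label{sec:conclusions}

We have obtained the theorem of Plato and Hofmann from one evaluation of the Tikhonov functional and one scalar inequality. The limiting cases $p=0$, $q=0$, $p=q$ and $q=r$ need no separate treatment. The following parts of the proof in \cite{PH25} are no longer required:
\begin{itemize}
\item the interpolation inequality, which is derived there from H\"older's inequality and, for the counting penalty, from a passage to the limit $p\to0$;
\item the decomposition of the error and the four estimates that go with it, namely those of $\|\uhat-\ud\|_r$, $\R_p(u_\alpha^\delta-\uhat)$, $\|u_\alpha^\delta-\uhat\|_a$ and $\|u_\alpha^\delta-\uhat\|_r$;
\item the auxiliary exponents $N$, $\kappa$, $\theta$ and the final computation that produces $\gamma_1$. Here every bound on a functional $\R_s$ is a constant times $\beta^{s-q}$, so both rates can be read off from \eqref{eq:beta}.
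\end{itemize}
All of this is replaced by Proposition~\ref{th:basic}. The $K$-functionals and the reiteration theorem used in \cite{MH22} do not enter either.

Nonlinear operators and the discrepancy principle are among the topics proposed for further study in \cite[Section 5]{PH25}, and Remark~\ref{rem:variants} gives the error bounds for both. We have not discussed when a parameter satisfying the discrepancy condition exists. This needs care for $p<1$, where the residual may jump as a function of $\alpha$. Finally, our argument relies on the functionals being sums over components, so it does not replace interpolation methods for penalties such as the total variation.

\begin{thebibliography}{9}

\bibitem{DeV98}
R.~A. DeVore.
Nonlinear approximation.
\emph{Acta Numerica}, 7:51--150, 1998.

\bibitem{Fo99}
G.~B. Folland.
\emph{Real Analysis: Modern Techniques and Their Applications}.
Wiley, New York, 2nd edition, 1999.

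\bibitem{HM18}
B.~Hofmann and P.~Math\'e.
Tikhonov regularization with oversmoothing penalty for non-linear ill-posed problems in Hilbert scales.
\emph{Inverse Problems}, 34:015007, 2018.

\bibitem{MH21}
P.~Miller and T.~Hohage.
Maximal spaces for approximation rates in $\ell^1$-regularization.
\emph{Numer. Math.}, 149:341--374, 2021.

\bibitem{MH22}
P.~Miller and T.~Hohage.
Convergence rates for oversmoothing Banach space regularization.
\emph{Electron. Trans. Numer. Anal.}, 57:101--126, 2022. Numbering as in arXiv:2203.02339.

\bibitem{Na84}
F.~Natterer.
Error bounds for Tikhonov regularization in Hilbert scales.
\emph{Applicable Anal.}, 18:29--37, 1984.

\bibitem{PH25}
R.~Plato and B.~Hofmann.
Sparse variational regularization with oversmoothing penalty term in the scale of sequence spaces.
arXiv:2510.16821, October 2025.

\bibitem{RWY11}
G.~Raskutti, M.~J. Wainwright, and B.~Yu.
Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls.
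\emph{IEEE Trans. Inform. Theory}, 57(10):6976--6994, 2011.

\end{thebibliography}
\end{document}
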